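\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Path}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Minimax Law for Distributed Optimization in Fixed Dimension\\ over Directed Networks with Arbitrary Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $n$ agents can minimize a sum of smooth, strongly convex costs of a fixed number $d$ of variables when their directed links have heterogeneous, time-varying and possibly unbounded delays. The answer is governed by a scalar recursion at each agent, driven by the delay pattern, with gain $\gamma$ and output $V^\gamma$. A deterministic algorithm that knows nothing about the delays has error $O((V^{\gamma_0})^{-1/d})$. Conversely, for each $p<d$ there is one distribution of costs on which every randomized algorithm has expected error $\Omega((V^{\gamma_1})^{-1/p})$, for every data-independent delay pattern. The converse holds whether the agents are limited in gradient evaluations or only in transmitted bits. The gains and constants may depend on $n$, $d$, $p$, the condition number and the packet size, but not on the graph, the delays or the time. This determines the attainable number of correct digits up to constants for every such pattern. For fixed delays and agents of unit speed we also obtain the leading constant: the best exponent of linear convergence is $(1+o(1))\ln\lambda/(d\lambda)$ as $\lambda\to\infty$, where $\lambda$ is the maximum cycle mean of the shortest-path delays.
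\end{abstract}

\section{Introduction}

Consider $n$ agents that communicate over a directed network. Agent $j$ holds a private cost $f_j:\R^d\to\R$, and all agents seek the solution $z^*$ of
\begin{equation}\label{eq:problem}
\min_z\ f(z)=\frac1n\sum_{j=1}^n f_j(z).
\end{equation}
In resource allocation the variable is often a single price, and in localization it is a position. The dimension is then small, while the delays can be long and irregular.

Makridis \emph{et al.}~\cite{makridis} studied \eqref{eq:problem} for $d=1$ and fixed heterogeneous delays. Their R-ADD-OPT algorithm combines gradient tracking~\cite{addopt} with delay-tolerant ratio consensus~\cite{hadjicostis}. They give a step-size range for linear convergence that depends on the largest delay, and they conjecture that it also covers time-varying delays. Related linear-convergence results treat bounded delays~\cite{doost,tian} and quantized messages~\cite{magnusson}. Such results describe particular algorithms. They do not say how much of the slowdown is unavoidable, or which feature of the delays causes it.

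The standard lower bounds do not answer this in small dimension. Those of Arjevani and Shamir~\cite{arjevani} and Scaman \emph{et al.}~\cite{scaman} for many rounds restrict the form of the iterates, and use a dimension that grows with the running time. Woodworth \emph{et al.}~\cite{woodworth} allow an arbitrary dependency graph between oracle calls, for one shared objective and again in high dimension.

The closest work in small dimension is of two kinds. For a single searcher on a line whose answers arrive after a fixed lag, optimal strategies were found by Beamer and Wilde~\cite{beamer} and by Ambainis, Bloch and Schweizer~\cite{ambainis}. Delayed binary search obeys a recursion of the form $W(t)=W(t-1)+W(t-\tau)$, whose growth exponent is asymptotic to $\ln\tau/\tau$. Our recursion extends it to networks. For several parties, Tsitsiklis and Luo~\cite{tsitsiklis} counted bits without regard to latency. Assadi, Karpov and Zhang~\cite{assadi} showed that two-party planar linear programs with $m$ constraints need roughly $m^{1/(2r)}$ communication in $r$ rounds. To our knowledge, matching bounds for private costs under a general delay pattern were not available; see Table~\ref{tab:literature}.

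\begin{table}[t]
\centering
\caption{Settings covered by related results.}
\label{tab:literature}
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Work & Timing & Lower bound\\
\hline\hline
\cite{makridis,doost,tian} & bounded delays & none\\
\cite{arjevani,scaman} & rounds & large $d$, restricted iterates\\
\cite{woodworth} & arbitrary & large $d$, shared objective\\
\cite{beamer,ambainis} & fixed lag & one searcher, $d=1$\\
\cite{assadi} & $r$ rounds & two-party planar LP\\
\textbf{This paper} & arbitrary & fixed $d$ and $n$, gradients or bits\\
\hline
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item Theorem~\ref{thm:law} bounds the minimax error above and below by the same recursion, at every node and time. The two bounds differ in constants, including the gain of the recursion, and by an arbitrarily small change of exponent. Neither the algorithm nor the hard distribution depends on the delay pattern.
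\item Theorem~\ref{thm:fixed} gives the optimal exponent of linear convergence, with its leading constant, for long fixed delays on any strongly connected digraph of a given size. It is set by a cycle ratio of shortest-path delays, and its leading term does not involve the condition number.
\item Theorem~\ref{thm:growing} treats delays proportional to the elapsed time $t$. The optimal error is $\exp(-(c+o(1))\ln^2t)$, with an explicit $c$.
\end{itemize}

The main difficulty is the converse when only bits are limited. The agents may code arbitrarily, there are no rounds to eliminate, and different agents wait for different sources at the same moment. We handle this with one potential per agent, which weighs the information it has released by its relevance to $z^*$.

The constants grow at least exponentially with $d$, so the results concern small dimension. We do not address the step-size conjecture of~\cite{makridis} for R-ADD-OPT itself.

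\section{Preliminaries}

\subsection{Notation}
The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the indicator of an event $E$ by $\one_E$. Relative entropy and mutual information use natural logarithms. A \emph{cube of level} $\ell\ge0$ is a set $Q=2^{-\ell}(\mathbf m+[0,1)^d)$ with $\mathbf m\in\Z^d$. Its corner is $x(Q)=2^{-\ell}\mathbf m$. For $\ell\ge1$, its parent $Q^-$ is the cube of level $\ell-1$ that contains it.

\subsection{Network Model}
Each node $j\in\{1,\dots,n\}$, $n\ge2$, performs \emph{actions} $t=1,2,\dots$, and each action produces a \emph{record}. Before its action $t$, node $j$ has received the first $\sigma_{ij}(t)\ge0$ records of node $i$. These records, for all $i$, form the \emph{view} of action $(j,t)$. We call $\sigma$ a \emph{schedule} if $\sigma_{jj}(t)=t-1$, each $\sigma_{ij}$ is nondecreasing, and
\begin{equation}\label{eq:transitive}
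1\le s\le\sigma_{kj}(t)\ \Longrightarrow\ \sigma_{ik}(s)\le\sigma_{ij}(t)\quad\text{for all }i.
\end{equation}
These are the vector clocks of distributed computing~\cite{mattern}. A visible action has a strictly smaller view, so we may argue by induction on the size of the view.

Any pattern of links, delays, losses and processor speeds defines a schedule: $\sigma_{ij}(t)$ counts the actions of $i$ from which a chain of messages reaches $j$ before its action $t$. Forwarding all known records realizes this schedule, and no use of the links reveals more.

For example, take a strongly connected digraph whose link $i\to j$ has a fixed integer delay $\tau^{ji}\ge0$, as in~\cite{makridis}. Give that link the length $1+\tau^{ji}$. Let $D_{ij}$ be the shortest-path distance from $i$ to $j\ne i$, and set $D_{jj}=1$. With one action per time step, $\sigma_{ij}(t)=\max\{t-D_{ij},0\}$.

\subsection{Assumptions}

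\noindent\textbf{Assumption 1 (Costs).}
Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\kappa=L/\mu>1$, and $\|\nabla f_i(0)\|\le\mu$. The nodes have distinct labels and know $n,d,\mu,L$.

Any known bound on the initial gradients can be put in this form by rescaling. It implies $\|z^*\|\le1$.

\smallskip
\noindent\textbf{Assumption 2 (Resources).}
One of the following holds.
\begin{itemize}
\item[(G)] \emph{Gradient model.} An action of $j$ chooses a point $z$ from its view and records $(z,f_j(z),\nabla f_j(z))$. The estimate $\hat z_j(t)$ is a function of the view of $(j,t)$. Messages are unrestricted.
\item[(P)] \emph{Packet model.} Node $j$ knows $f_j$ completely. Its record and its estimate are arbitrary functions of $f_j$ and the view, but a record has only $b$ bits.
\end{itemize}
All rules are measurable and may use shared randomness. Memory and computation are unlimited. R-ADD-OPT belongs to model (G). Model (P) does not charge for relaying records; Theorem~\ref{thm:fixed} also treats links that do.

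\smallskip
\noindent\textbf{Assumption 3 (For lower bounds only).}
The schedule is fixed independently of the costs and the random choices. The algorithm may know all of it in advance.

\subsection{The Resolution Recursion}
For a gain $\gamma>0$, set $W_j^\gamma(0)=1$ and
\begin{equation}\label{eq:law}
W_j^\gamma(t)=W_j^\gamma(t-1)+\gamma\min_{1\le i\le n}W_i^\gamma(\sigma_{ij}(t)).
\end{equation}
Let $I_j$ consist of all nodes in model (G), and of all nodes except $j$ in model (P). Define
\begin{equation}\label{eq:V}
V_j^\gamma(t)=\min_{i\in I_j}W_i^\gamma(\sigma_{ij}(t)).
\end{equation}
By induction, these quantities are nondecreasing in $t$, $\gamma$ and $\sigma$.

Informally, $W_i$ is the density of points near $z^*$ at which $f_i$ has been described. The least well described cost confines $z^*$ to a region whose volume is the reciprocal of the minimum in \eqref{eq:law}. One more sample in that region raises the density by that minimum.

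\section{Delay-Oblivious Optimization by Refinement}\label{sec:algorithm}

\subsection{Gradient Tables}
For a cube $Q$ of level $\ell$, let $g_i(Q)$ be $\nabla f_i(x(Q))$ rounded coordinatewise to the nearest point of $L2^{-\ell}\Z^d$. Node $i$ reports $Q$ by sending the integer vector
\[
\xi_i(Q)=\frac{2^\ell}{L}\big(g_i(Q)-g_i(Q^-)\big),
\]
where $g_i(Q^-)=0$ if $\ell=0$. Differential coding of gradients is a standard device~\cite{tsitsiklis,magnusson}. The cubes of level $\ell$ reported by $i$ form its \emph{table} $\ell$. A node closes its tables in the order $0,1,2,\dots$.

Put $A=4\kappa\sqrt d$, $e_0=0$ and $S_0=[-1,1]^d$. Suppose all nodes have closed table $k-1$. Among the cubes common to these $n$ tables, choose one minimizing $\|\sum_i g_i(Q)\|$, and let $e_k$ be its corner. Define the box
\[
S_k=S_{k-1}\cap\big(e_k+A2^{-k}[-1,1]^d\big).
\]
Ties are always broken lexicographically, so all nodes compute the same $e_k$ and $S_k$.

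The box may shrink at any moment, so a partly filled table should be spread evenly. We use the van der Corput order~\cite{niederreiter}. For $Q$ with index $\mathbf m$, define $\beta_r\in\{0,1\}^d$ by $\mathbf m\equiv\sum_{r<m}2^r\beta_r\pmod{2^m}$ for all $m$. Read each $\beta_r$ as an integer in $\{0,\dots,2^d-1\}$, and give $Q$ the priority
\[
\pi(Q)=\sum_{r\ge0}\beta_r2^{-d(r+1)}\in[0,1].
\]

\subsection{The Refinement Algorithm}
Let $R_i(s)$ be the number of tables closed in the first $s$ actions of $i$. At action $t$, node $j$ computes
\[
\ell=R_j(t-1),\qquad k=\min_iR_i(\sigma_{ij}(t))\le\ell .
\]
A \emph{phase} is a maximal run of its actions with the same pair $(\ell,k)$. The node writes its records as follows.
\begin{enumerate}
\item The first action of a phase writes \textsc{start}, and the next $\ell-k$ actions write \textsc{tick}.
\item Each further action considers the unreported cubes of level $\ell$ that meet $S_k$. It takes the one of least priority and writes $\xi_j(Q)$.
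\item If there is no such cube, it writes \textsc{done}, which closes table $\ell$.
\end{enumerate}
An increase of $k$ ends the current phase at once.

For its estimate, the node uses $k'=\min_{i\in I_j}R_i(\sigma_{ij}(t))$. It returns $0$ if $k'=0$. Otherwise it returns the corner of a cube minimizing $\|\sum_{i=1}^n g_i(Q)\|$ among those in table $k'-1$ of every $i\in I_j$. In model (P) it computes its own values $g_j(Q)$ directly.

An action uses at most one gradient. The algorithm needs no out-degrees, no delay bounds and no step-size.

\section{Convergence Analysis}

We use the constants
\begin{align*}
b_0&=\big\lceil\log_2\big(3+(2\lfloor\sqrt d+\tfrac32\rfloor+1)^d\big)\big\rceil,\\
\gamma_0&=\big(20(2A+2)^d+24\big)^{-1}.
\end{align*}
For scalar problems, $b_0=3$. The lemmas of this section are proved in the Appendix. The first two concern the algorithm.

\begin{lem}[Correctness]\label{lem:correct}
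Under Assumption 1, each record fits in $b_0$ bits, every node can decode its view, and $\|\hat z_j(t)-z^*\|\le A2^{-k'}$.
\end{lem}

\begin{lem}[Progress]\label{lem:progress}
On every schedule, $W_j^{\gamma_0}(s)\le2\cdot2^{dR_j(s)}$ for all $j$ and $s$.
\end{lem}

For the converse we use pointer chasing~\cite{nisan} on an infinite tree, where every pointer is a sum of private digits. Fix an integer $K$ with $N=K^d>16$, and put $\Lambda=N/16$. The vertices are the finite words $u$ over $\{0,\dots,n(K-1)\}^d$, and $|u|$ is the length of $u$. Node $i$ holds digits $X^i=(X^i_u)_u$. All digits are independent and uniform on $\{0,\dots,K-1\}^d$. The \emph{true path} $\Path$ starts at the empty word, and moves from $u$ to its child with last letter $\sum_iX_u^i$.

\begin{lem}[Hard costs]\label{lem:embedding}
Let $0<p<d$, and let $K$ be large enough in terms of $n,d,\kappa,p$. There are fixed open cells $B_u\subset\R^d$, disjoint at each depth, and costs $f_i$ satisfying Assumption 1, with the following properties. The value and gradient of $f_i$ at $z$ depend only on the digits $X_u^i$ with $z\in B_u$. Moreover, for all $z$,
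\begin{equation}\label{eq:embedding}
\|z-z^*\|^{-p}\le2^p\big(1+\Lambda Z(z)\big),
\end{equation}
where $Z(z)=\sum_{u\in\Path:\,z\in B_u}\Lambda^{|u|}$.
\end{lem}

Run a deterministic algorithm on these costs. In model (G), enlarge the record of a query of $i$ at $z$ to include all $X_u^i$ with $z\in B_u$. Let $\F_a(s)$ be generated by the first $s$ records of node $a$ and by all digits $X^{-a}$ of the other nodes. Then, for every $a$,
\begin{equation}\label{eq:measurable}
\text{the view of $(j,t)$ is $\F_a(\sigma_{aj}(t))$-measurable.}
\end{equation}
Indeed, a visible record of a node $i\ne a$ is a function of $X^i$ and a smaller view, so \eqref{eq:measurable} follows from \eqref{eq:transitive} by induction.

Let $<$ be a breadth-first order of the vertices, and write $w\prec u$ if $w$ is a strict ancestor of $u$. For given $a$ and $s$, let $q_u$ be the conditional law of $X_u^a$ given $\F_a(s)$ and $X^a_{<u}$. Call $u$ \emph{exposed} if $q_u(X_u^a)>8/N$. This resembles the separation of fixed and dense coordinates in~\cite{goos,mao}. Conditioning on \emph{all} earlier vertices will let us charge exposure to individual records. Let $E_u^{a,s}$ be the event that $u$ is exposed and lies on $\Path$, and define
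\begin{equation}\label{eq:potential}
\Phi_a(s)=1+\sum_u\Lambda^{|u|+1}\,\Prob(E_u^{a,s}).
\end{equation}
Note that $\Phi_a(0)=1$.

\begin{lem}[Guessing the path]\label{lem:guess}
If the weights $J_u\ge0$ are $\F_a(s)$-measurable, then
\begin{multline}\label{eq:guess}
\E\sum_{u\in\Path}\Lambda^{|u|}J_u\le\E\sum_u2^{-|u|}J_u\\
+\sum_w\Lambda^{|w|+1}\,\E\Big[\one_{E_w^{a,s}}\sum_{u\succ w}2^{|w|+1-|u|}J_u\Big].
\end{multline}
In particular, $\E Z(z)\le2\Phi_a(s)$ for every $\F_a(s)$-measurable point $z$.
\end{lem}

\begin{lem}[Growth of information]\label{lem:information}
Put $\gamma_1=2\Lambda$ in model (G) and $\gamma_1=\max\{4^b,2b\Lambda\}$ in model (P). Under Assumption 3, every deterministic algorithm satisfies $\E Z(\hat z_j(t))\le2V_j^{\gamma_1}(t)$.
\end{lem}

We can now state the main result.

\begin{thm}\label{thm:law}
Let Assumptions 1 and 2 hold.

(a) In model (G), and in model (P) with $b\ge b_0$, the refinement algorithm satisfies
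\[
\|\hat z_j(t)-z^*\|\le8\kappa\sqrt d\;V_j^{\gamma_0}(t)^{-1/d}
\]
for all costs, all schedules and all $j,t$.

(b) For each $0<p<d$ there are a distribution of costs and constants $C,\gamma_1$, depending only on $n,d,\mu,L,p$ and, in model (P), on $b$, with the following property. Under Assumption 3, every randomized algorithm satisfies
\[
\E\,\|\hat z_j(t)-z^*\|^{-p}\le C\,V_j^{\gamma_1}(t)
\]
for all schedules and all $j,t$. Hence its expected error is at least $(CV_j^{\gamma_1}(t))^{-1/p}$, and its error is at most $\varepsilon$ with probability at most $C\varepsilon^pV_j^{\gamma_1}(t)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:progress}, $V_j^{\gamma_0}(t)\le2\cdot2^{dk'}$. Together with Lemma~\ref{lem:correct} this gives (a). For (b), fix the random choices of the algorithm. Lemmas~\ref{lem:embedding} and~\ref{lem:information} give the bound with $C=2^p(1+2\Lambda)$. Now average over these choices. The last two claims follow from Jensen's and Markov's inequalities.
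\end{proof}

Part (a) holds pathwise, so the delays may react to the algorithm. For a fixed schedule, let $\varepsilon_j^*(t)$ be the infimum over algorithms of the worst-case expected error of $\hat z_j(t)$. From now on Assumptions 1--3 hold, with $b\ge b_0$ in model (P).

\begin{cor}\label{cor:digits}
There are $c,C'>0$, depending only on $n,d,\mu,L,b$, such that on every schedule
\[
c\ln V_j^1(t)-C'\le\ln\frac1{\varepsilon_j^*(t)}\le C'\ln V_j^1(t)+C'.
\]
The refinement algorithm achieves the left-hand bound.
\end{cor}

\begin{proof}
Let $q=\gamma/\gamma'\ge1$. For $0\le v\le w$, convexity gives $(w+\gamma'v)^q\ge w^q+\gamma v^q$. The minimum in \eqref{eq:law} is at most $W_j(t-1)$, so induction gives $W^\gamma\le(W^{\gamma'})^q$. Thus $V^{\gamma_0}\ge(V^1)^{\gamma_0}$ and $V^{\gamma_1}\le(V^1)^{\gamma_1}$. Apply Theorem~\ref{thm:law} with $p=d/2$.
\end{proof}

Next we consider fixed delays, and allow the nodes to have different speeds. Node $j$ performs $\rho_j\in\mathbb N$ actions per time step. In step $t$ it sees its own earlier records and those made by $i\ne j$ up to step $t-D_{ij}$. Put $\Delta=\max_{ij}D_{ij}$. A \emph{tour} is a cyclic sequence $i_1,\dots,i_m,i_{m+1}=i_1$ of $m\ge2$ distinct nodes, which need not be neighbors. Define
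\begin{align}
\lambda&=\max_{\text{tours}}\ \frac1m\sum_{r=1}^mD_{i_ri_{r+1}},\label{eq:lambda}\\
\alpha^*&=\min_{\text{tours}}\ \frac{\sum_r\ln(\rho_{i_r}\Delta)}{\sum_rD_{i_ri_{r+1}}}.\label{eq:alpha}
\end{align}
We have $\Delta/2\le\lambda\le\Delta$, and $\lambda$ can be computed by Karp's algorithm~\cite{karp}.

\begin{lem}[Fixed delays]\label{lem:cycles}
Let $w_j(t)=W_j^\gamma(\rho_jt)$. For $\alpha>0$, give the pair $(i,j)$ the weight
\[
\omega_{ij}=\ln\frac{\gamma\rho_j}{1-e^{-\alpha}}-\alpha D_{ij}.
\]
(a) If all tours and all loops $(j,j)$ have nonnegative weight, then $w_j(t)=\Omega(e^{\alpha t})$ for every $j$.

\noindent(b) If some tour has nonpositive weight, then $w_j(t)=O(e^{\alpha t})$ for every $j$ on it.
\end{lem}

The \emph{optimal exponent} $\mathcal E$ is the supremum of those $\alpha$ for which some algorithm has, on every problem and at every node, error $O(e^{-\alpha t})$ in time step $t$, almost surely. The implied constant may depend on the problem and on the random choices.

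\begin{thm}\label{thm:fixed}
Fix $n,d,\mu,L,b$ and $\beta\ge0$. In both models,
\[
\mathcal E=(1+o(1))\,\alpha^*/d\qquad\text{as }\Delta\to\infty,
\]
uniformly over strongly connected digraphs, fixed delays and speeds $1\le\rho_j\le\Delta^\beta$. The refinement algorithm attains this value. If all $\rho_j=1$, then
\begin{equation}\label{eq:rate}
\mathcal E=(1+o(1))\,\frac{\ln\lambda}{d\,\lambda}.
\end{equation}
Formula \eqref{eq:rate} also holds when local computation is free and each link carries a fixed number $\bar b\ge n(b_0+1)$ of bits per step, relayed traffic included.
\end{thm}

\begin{proof}
Every tour has ratio at least $\ln\Delta/\Delta$ in \eqref{eq:alpha}. A two-node tour containing a distance $\Delta$ has ratio at most $2(1+\beta)\ln\Delta/\Delta$. Fix $\gamma$ and $0<\eta<1$. For $\alpha=(1\pm\eta)\alpha^*$ it follows that
\[
\ln\frac{\gamma\rho_j}{1-e^{-\alpha}}=\ln(\rho_j\Delta)-\ln\ln\Delta+O(1),
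\]
which is $(1+o(1))\ln(\rho_j\Delta)$. For large $\Delta$, Lemma~\ref{lem:cycles}(a) therefore applies with $(1-\eta)\alpha^*$, and Lemma~\ref{lem:cycles}(b) with $(1+\eta)\alpha^*$.

Taking $\gamma=\gamma_0$, Theorem~\ref{thm:law}(a) gives $\mathcal E\ge(1-\eta)\alpha^*/d$. Now take $\gamma=\gamma_1$. Every tour contains a node other than $j$, so $V_j^{\gamma_1}=O(e^{(1+\eta)\alpha^*t})$ in step $t$. Let $\alpha'>(1+\eta)\alpha^*/p$. By Theorem~\ref{thm:law}(b) and the Borel--Cantelli lemma, the error on the hard distribution almost surely exceeds $e^{-\alpha't}$ for all large $t$. Hence $\mathcal E\le(1+\eta)\alpha^*/p$. Since $\eta$ and $p<d$ were arbitrary, the first claim follows. For unit speeds, $\alpha^*=\ln\Delta/\lambda$, which gives \eqref{eq:rate}.

With limited links, regard everything a node sends in one step as a record of $n\bar b$ bits. The converse for model (P) then applies. For achievability, reserve on each link one slot per source, holding a record or a blank. Each node keeps the longest prefix it has received from each source, and forwards its newest record. Once nonempty, this prefix grows by exactly one record per step, so the distances $D_{ij}$ are realized.
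\end{proof}

Since $V^\gamma$ is monotone in $\sigma$, the guarantee for fixed delays $\bar\tau^{ji}$ also holds for all time-varying delays bounded by $\bar\tau^{ji}$, when nodes forward all known records. Theorem~\ref{thm:law} can also be sharp for unbounded delays.

\begin{thm}\label{thm:growing}
Let $r>1$ and $\sigma_{ij}(t)=\lfloor t/r\rfloor$ for $i\ne j$. In both models, as $t\to\infty$,
\[
\ln\frac1{\varepsilon_j^*(t)}=(1+o(1))\,\frac{\ln^2t}{2d\ln r}.
\]
\end{thm}

\begin{proof}
All nodes have the same $W^\gamma$, and
\[
W^\gamma(t)=1+\gamma\sum_{s=1}^tW^\gamma(\lfloor s/r\rfloor)=\sum_{m\ge0}\gamma^mc_m(t).
\]
Here $c_m(t)$ counts the positive integer sequences $s_1,\dots,s_m$ with $s_1\le t$ and $s_{l+1}\le s_l/r$. Only $m\le1+\log_rt$ contribute, and $c_m(t)\le\prod_{0\le l\le\log_rt}tr^{-l}$. Hence $\ln W^\gamma(t)\le\ln^2t/(2\ln r)+O(\ln t)$.

For $\bar r>r$, any choice of integers $s_l\in[rt\bar r^{-l},t\bar r^{1-l}]$ is admissible. Continuing while these intervals have length at least $2$ gives $\ln W^\gamma(t)\ge\ln^2t/(2\ln\bar r)-O(\ln t)$. Thus $\ln V_j^\gamma(t)\sim\ln^2t/(2\ln r)$ for every fixed $\gamma$. Apply Theorem~\ref{thm:law} and let $p\uparrow d$.
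\end{proof}

\section{Numerical Example}

Take five agents of unit speed on a directed ring whose link lengths sum to $H$. The length of a tour of $m$ nodes is a multiple of $H$ below $mH$, so it is at most $(m-1)H$. Visiting all five nodes against the direction of the ring attains this bound. Hence $\lambda=4H/5$.

By Lemma~\ref{lem:cycles}, the growth exponent of $W^\gamma$ is the positive root of $1-e^{-\alpha}=\gamma e^{-\alpha\lambda}$. Table~\ref{tab:ring} evaluates this root for $\gamma=1$; the entries are not simulations. The first two rings have the same exponent, although their largest delays differ by a factor of five. The first and third have the same largest delay and different exponents.

\begin{table}[h]
\centering
\caption{Growth exponent of $W^1$ on a five-node ring.}
\label{tab:ring}
\begin{tabular}{l|c|c|c|c}
\hline
Link delays & Largest & $\Delta$ & $\lambda$ & $\alpha$\\
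\hline
$24,24,24,24,24$ & 24 & 100 & 100 & 0.034\\
$120,0,0,0,0$ & 120 & 124 & 100 & 0.034\\
$24,0,0,0,0$ & 24 & 28 & 23.2 & 0.101\\
\hline
\end{tabular}
\end{table}

For a time-varying example, suppose that all records are exchanged once every $T$ steps. Then $\sigma_{ij}(t)=T\lfloor(t-1)/T\rfloor$ for $i\ne j$, and $W^\gamma(mT)=(1+\gamma T)^m$. By Theorem~\ref{thm:law}, the optimal exponent is $(1+o(1))\ln T/(dT)$ as $T\to\infty$. To leading order this is the value for information of constant age $T$, although the average age is only $(T+1)/2$.

\section{Conclusions}

For a fixed dimension, number of agents and condition number, the recursion \eqref{eq:law} determines the attainable number of correct digits up to constants under any data-independent delay pattern. It does so whether gradients or bits are scarce, and one algorithm attains it without knowing the delays. For long fixed delays and for proportional delays it also gives the leading constant.

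We have not obtained the endpoint $p=d$ in the converse, or the best dependence of the gains on $n$, $d$ and $\kappa$. The hard costs need not be twice differentiable at the optimum, so the converse does not apply to smoother classes. Time-varying networks in which relayed traffic competes for link capacity also remain open.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:correct}}]
We show by induction that $z^*\in S_k$. This holds for $k=0$. Each table $k-1$ was closed while its owner used a box $S_m$ with $m\le k-1$. It therefore contains the cube $Q^*$ of level $k-1$ that contains $z^*$.

Write $\bar g=\frac1n\sum_ig_i$ and $\delta=L\sqrt d\,2^{-(k-1)}$. Rounding changes the average gradient by at most $\delta/2$, and $\|\nabla f(x(Q^*))\|\le\delta$. Any cube of this level with $\|\bar g(Q)\|\le\|\bar g(Q^*)\|$ thus has $\|\nabla f(x(Q))\|\le2\delta$. Strong convexity gives
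\[
\|x(Q)-z^*\|\le2\delta/\mu=A2^{-k}.
\]
This proves $z^*\in S_k$. The same argument with $k'$ bounds the error of the estimate.

Suppose a node reports a cube $Q$ of level $\ell\ge1$. Its parent meets the current box, and hence the box in use when table $\ell-1$ was closed. So $Q^-$ has already been reported. The two corners are at most $\sqrt d\,2^{-\ell}$ apart, and the two roundings contribute at most $\frac12$ and $1$ to each entry of $\xi_i(Q)$. Hence $\|\xi_i(Q)\|_\infty\le\sqrt d+\frac32$. At level $0$ the corner lies in $\{-1,0,1\}^d$, and Assumption 1 gives the same bound. With the three control symbols, $b_0$ bits suffice.

Finally, a receiver decodes by induction on views. It obtains the sender's $\ell$ by counting \textsc{done} symbols, and $\ell-k$ by counting ticks since the last \textsc{start}. By \eqref{eq:transitive} it holds the tables that determine $S_k$. It can therefore identify the cube to which each symbol refers.
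\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:progress}}]
Fix a node and a level $\ell$, and put $C_1=(2A+2)^d$. Consider the phase $(\ell,k)$ and let $m=\ell-k$. The indices of the level-$\ell$ cubes that meet $S_k$ lie in a box of side $2A2^m+1$. At most $C_1$ of them belong to any residue class modulo $2^m$.

The first $m$ terms of $\pi$ map these classes bijectively to the multiples of $2^{-dm}$ in $[0,1)$. The other terms add at most $2^{-dm}$. So at most $C_1(2^{dm}y+2)$ of the cubes have priorities in a given interval of length $y$.

While table $\ell$ is open, the set of candidates only shrinks, so the reported priorities are nondecreasing. The phases $(\ell,k)$ thus use priority intervals of lengths $y_k$ with $\sum_ky_k\le1$. Each phase also has at most $\ell-k+2$ control actions. The sum of $2^{dk}$ over all actions spent on table $\ell$ is therefore at most
\begin{multline*}
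\sum_{k=0}^\ell2^{dk}\big[C_1(2^{d(\ell-k)}y_k+2)+\ell-k+2\big]\\
\le(5C_1+6)2^{d\ell}.
\end{multline*}
Let $k(t)$ be the value of $k$ at action $t$. Summing over $\ell\le R_j(s)$ gives
\[
\sum_{t\le s}2^{dk(t)}\le2(5C_1+6)2^{dR_j(s)}=\frac{2^{dR_j(s)}}{2\gamma_0}.
\]
The lemma holds for $s=0$. By induction on views, the minimum in \eqref{eq:law} at an action $t\le s$ is at most $2\cdot2^{dk(t)}$. Hence $W_j^{\gamma_0}(s)\le1+2^{dR_j(s)}\le2\cdot2^{dR_j(s)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:embedding}}]
Fix a smooth function $\chi$ with compact support in $(-1,1)^d$ that equals $1$ on $[-\frac12,\frac12]^d$. Put $\psi_x(y)=\langle x,y\rangle\chi(y)$. Choose $C_d\ge1$ that bounds $\|\nabla\psi_x\|$ and $\|\nabla^2\psi_x\|$ for all $\|x\|_\infty\le1$. Set
\[
h=\frac{L+\mu}2,\quad \nu=\frac{\min\{L-\mu,\mu\}}{2hC_d}\le\frac12,\quad\theta=\frac\nu{2nK}.
\]
Since $p<d$, we have $\theta^{-p}\le K^d/16=\Lambda$ for large $K$.

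Define centers by $c_\emptyset=0$ and $c_{ue}=c_u+2\theta^{|u|+1}e$ for each letter $e$. Let $B_u=c_u+\theta^{|u|}(-1,1)^d$, and call $c_u+\theta^{|u|}[-\frac12,\frac12]^d$ the \emph{core} of $u$. The cells of the children of $u$ are disjoint. They lie in the core of $u$, because $2\theta n(K-1)+\theta\le\nu$. Define
\[
f_i(z)=\frac h2\|z\|^2-h\nu\sum_u\theta^{2|u|}\,\psi_{X_u^i/K}\Big(\frac{z-c_u}{\theta^{|u|}}\Big).
\]
The term of $u$ is supported in $B_u$, which gives the stated locality. The series and its gradient converge uniformly, and $\|\nabla f_i(0)\|\le h\nu C_d/(1-\theta)\le\mu$.

The term of $u$ is affine on the core of $u$. The sets $B_u\setminus\operatorname{core}(u)$ are pairwise disjoint, so at any point at most one term of the series has a nonzero Hessian. Its contribution has norm at most $h\nu C_d\le(L-\mu)/2$. Every truncation of $f_i$ is therefore $\mu$-strongly convex with an $L$-Lipschitz gradient, and so is the limit.

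Let $u_0,u_1,\dots$ be the true path and $\bar z=\lim_lc_{u_l}$. This point lies in the core of each $u_l$, and in no other cell. Hence
\[
\nabla f(\bar z)=h\bar z-h\sum_l\frac{\nu\theta^l}{nK}\sum_iX^i_{u_l}.
\]
The $l$-th summand equals $c_{u_{l+1}}-c_{u_l}$. So $\nabla f(\bar z)=0$ and $z^*=\bar z$.

Given $z$, let $l$ be the first index with $z\notin B_{u_l}$. If there is none, then $Z(z)=\infty$. Otherwise $\|z-z^*\|\ge\theta^l/2$, so $\|z-z^*\|^{-p}\le2^p\Lambda^l\le2^p(1+\Lambda Z(z))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:guess}}]
Write $\F=\F_a(s)$ and $E_w=E_w^{a,s}$. Fix a vertex $u$ of depth $l$, with strict ancestors $u_0,\dots,u_{l-1}$. There are $\F$-measurable vectors $x_r$ such that $u\in\Path$ exactly when $X^a_{u_r}=x_r$ for all $r<l$.

Let $H_r$ be the event that $X^a_{u_r}=x_r$ and $u_r$ is not exposed. By the definition of exposure,
\[
\Prob(H_r\mid\F,X^a_{<u_r})\le8/N=(2\Lambda)^{-1}.
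\]
Both $H_r$ and $E_{u_r}$ are determined by $\F$ and $X^a_{\le u_r}$. If $u\in\Path$, then either all $H_r$ occur, or there is a last exposed ancestor $u_m$. In the second case $E_{u_m}$ and $H_{m+1},\dots,H_{l-1}$ occur. Successive conditioning gives
\[
\Lambda^l\,\Prob(u\in\Path\mid\F)\le2^{-l}+\sum_{m<l}\frac{\Lambda^{m+1}}{2^{l-m-1}}\Prob(E_{u_m}\mid\F).
\]
Multiply by $J_u$, take expectations and sum over $u$ to obtain \eqref{eq:guess}.

For the last claim take $J_u=\one_{\{z\in B_u\}}$. At most one vertex of each depth has nonzero weight, so each geometric sum on the right of \eqref{eq:guess} is at most $2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:information}}]
Write $W=W^{\gamma_1}$.

\emph{Model (G).} Let $z_{i,t}$ be the query of action $(i,t)$. By \eqref{eq:measurable}, it is determined by $X^{-i}$ and the earlier records of $i$. Given $\F_i(s)$, the digits of $i$ not yet recorded are thus still independent and uniform. So an exposed vertex $u$ has $z_{i,t}\in B_u$ for some $t\le s$. By \eqref{eq:measurable} and Lemma~\ref{lem:guess},
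\begin{align*}
\Phi_i(s)&\le1+\Lambda\sum_{t\le s}\E Z(z_{i,t})\\
&\le1+2\Lambda\sum_{t\le s}\min_a\Phi_a(\sigma_{ai}(t)).
\end{align*}
Induction on views gives $\Phi_i\le W_i$. Applying Lemma~\ref{lem:guess} to $\hat z_j(t)$, for each $a$, proves the claim.

\emph{Model (P).} We proceed in four steps.

\emph{Step 1: exposure is paid for by information.}
Fix $X^{-i}$ and the first $s$ records of $i$. By \eqref{eq:measurable}, this fixes the views of its first $s$ actions. Let $\mathcal A_i(s)$ be the set of digit arrays that produce these records from these views. Given $\F_i(s)$, the array $X^i$ has its prior law conditioned on $\mathcal A_i(s)$. Note that $\mathcal A_i(s)$ is determined by those records and views alone.

Let $\mathcal K_u(s)$ be the relative entropy of $q_u$ from the uniform law, for node $i$ and index $s$. It equals $\frac1N\sum_x\varphi(Nq_u(x))$, where $\varphi(y)=y\ln y-y+1\ge0$. Since $\varphi(y)\ge y$ for $y\ge8$,
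\[
\Prob(u\text{ exposed}\mid\F_i(s),X^i_{<u})\le\mathcal K_u(s).
\]
Let $J_u(t)\ge0$ be the mutual information between $X^i_u$ and record $t$ of node $i$, computed under the conditional law given $\F_i(t-1)$ and $X^i_{<u}$. It is a random variable, equal to the conditional expectation of $\mathcal K_u(t)-\mathcal K_u(t-1)$. The event $u\in\Path$ is determined by $X^{-i}$ and $X^i_{<u}$, and $\mathcal K_u(0)=0$. Therefore
\begin{equation}\label{eq:charge}
\Phi_i(s)\le1+\Lambda\sum_{t\le s}\E Y(t),\quad Y(t)=\sum_{u\in\Path}\Lambda^{|u|}J_u(t).
\end{equation}
We need two properties of $J_u(t)$. First, by the description of $\mathcal A_i$, it is a function of $X^i_{<u}$ and the view of $(i,t)$, and this function depends only on the rules of node $i$. Second, a record has entropy at most $b\ln2\le b$. The chain rule then gives, for every vertex $w$,
\begin{equation}\label{eq:chain}
\E\Big[\sum_{u\ge w}J_u(t)\ \Big|\ \F_i(t-1),X^i_{<w}\Big]\le b.
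\end{equation}

\emph{Step 2: every other node limits the useful information.}
Define
\[
G_a(s)=\min_{0\le s_0\le s}2^{b(s-s_0)}\Phi_a(s_0).
\]
We claim that, for every $a\ne i$,
\begin{equation}\label{eq:block}
\E Y(t)\le b\,G_a(\sigma_{ai}(t)).
\end{equation}
Put $s=\sigma_{ai}(t)$ and fix $s_0\le s$. For each string $y$ of $b(s-s_0)$ bits, modify the algorithm so that $a$ writes $y$ as its records $s_0+1,\dots,s$. Mark the quantities of the modified algorithm with a superscript $y$. On each input, the original execution coincides with one of the modified ones. The rules of $i$ are unchanged, so $Y(t)\le\sum_yY^y(t)$.

The modification does not affect $\F_a(s_0)$ or the events $E_w=E_w^{a,s_0}$. By \eqref{eq:measurable} and the first property, $J_u^y(t)$ is $\F_a(s_0)$-measurable. Apply \eqref{eq:guess} and bound its powers of $2$ by $1$:
\begin{multline*}
\E Y^y(t)\le\E\sum_uJ_u^y(t)\\
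+\sum_w\Lambda^{|w|+1}\,\E\Big[\one_{E_w}\sum_{u\ge w}J_u^y(t)\Big].
\end{multline*}
Whether $w$ is exposed for $(a,s_0)$ depends only on $X^a$ and $\mathcal A_a(s_0)$. By \eqref{eq:transitive}, this set is determined by the view of $(i,t)$. Whether $w\in\Path$ depends only on $X^{-i}$ and $X^i_{<w}$. Thus $E_w$ is determined by $\F_i^y(t-1)$ and $X^i_{<w}$. Applying \eqref{eq:chain} to the modified algorithm gives $\E Y^y(t)\le b\,\Phi_a(s_0)$. Summing over $y$ and minimizing over $s_0$ proves \eqref{eq:block}.

\emph{Step 3: comparison with the recursion.}
We have $G_i(0)=1$. By \eqref{eq:charge}, \eqref{eq:block} and the definition of $G_i$,
\begin{align}
G_i(s)&\le1+b\Lambda\sum_{t\le s}\min_{a\ne i}G_a(\sigma_{ai}(t)),\label{eq:G1}\\
G_i(s)&\le2^{bm}G_i(s-m),\qquad1\le m\le s.\label{eq:G2}
\end{align}
We prove $G_i(s)\le W_i(s)$ by induction on views. Put $v(t)=\min_{a\ne i}W_a(\sigma_{ai}(t))$, which is nondecreasing. Call $t$ \emph{capped} if $W_i(t-1)<v(t)$. A capped action multiplies $W_i$ by $1+\gamma_1$, and an uncapped action adds $\gamma_1v(t)$.

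Suppose that, for some $1\le m\le s$, at least half of the actions $s-m+1,\dots,s$ are capped. Then \eqref{eq:G2} and $\gamma_1\ge4^b$ give
\[
W_i(s)\ge(1+\gamma_1)^{m/2}W_i(s-m)\ge G_i(s).
\]
Otherwise, every final segment of $1,\dots,s$ has more uncapped than capped actions. The sequence $v$ is a nonnegative combination of indicators of final segments. So the uncapped actions carry at least half of $\sum_{t\le s}v(t)$. Then \eqref{eq:G1} and $\gamma_1\ge2b\Lambda$ give
\[
W_i(s)\ge1+\frac{\gamma_1}2\sum_{t\le s}v(t)\ge G_i(s).
\]

\emph{Step 4: the estimate.}
Fix $a\ne j$ and $s_0\le s=\sigma_{aj}(t)$, and modify the algorithm as in Step 2. Each $\hat z_j^y(t)$ is $\F_a(s_0)$-measurable, and $Z(\hat z_j(t))\le\sum_yZ(\hat z_j^y(t))$. Lemma~\ref{lem:guess} gives $\E Z(\hat z_j(t))\le2\cdot2^{b(s-s_0)}\Phi_a(s_0)$. Minimize over $s_0$, use Step 3, and minimize over $a\ne j$.
\end{proof}

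\end{document}
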